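# A Cut-Free and Quantitative Completeness Theorem for Time-Stamped Claim Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Our aim is to strengthen the completeness theorem for the Time-Stamped Claim Logic of Rasga, Sernadas, Karafili and Viganò. We give a sound and strongly complete sequent calculus with neither cut nor fresh variables. Consider a sequent of size $n$ with $m$ agent variables, $k\ge1$ time variables and $j$ negative premises in the conditionals of its antecedent. If it is valid, it has a derivation with $O(\min\{B_k,2^j\}\,n^4)$ lines, where $B_k$ is the Bell number. Otherwise, it has a countermodel with at most $m+2k$ agents. With an unlimited supply of symbols and variables, the bound on agents is exact for $m>k$, and the worst-case derivation length in our calculus is $2^{\Theta(n)}$. In the same setting, validity is coNP-complete, and it is P-complete when either $k$ or $j$ is bounded.

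## 1 Introduction

Our aim in this paper is to determine how long a derivation, and how large a countermodel, one may need in Time-Stamped Claim Logic. This logic was introduced by Rasga, Sernadas, Karafili and Viganò [7] to draw conclusions from dated and conflicting testimony by unequally trusted sources. An analyst who uses it needs to know whether a conclusion follows from the evidence, and to see why when it does not.

The main result of [7] states completeness, for finite sets of hypotheses, of a calculus with cut and fresh variables. It gives no bound on derivations or countermodels, and decidability is left open there. The difficulty is that the truth of a claim involves alternating quantifiers over agents, so proof search may keep introducing new agents.

We keep the language and the semantics, and give a cut-free calculus that never introduces a fresh agent. Let $n,m,k,j$ be as in the abstract, and let $\mu=\min\{B_k,2^j\}$. Our main result, Theorem 6.7, says that in time $\mu\,n^{O(1)}$ one can find

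- a derivation with $O(\mu n^4)$ lines, if the sequent is valid;
- a countermodel with at most $m+2k$ agents, if it is not.

As in [7], a line of a derivation may be used more than once. Thus derivations have polynomial length if there are boundedly many time stamps, or boundedly many negative premises, whatever the number of sources and subjects. Completeness for infinite sets of hypotheses and admissibility of cut follow.

Over an infinite vocabulary we also prove lower bounds. The number $m+2k$ cannot be reduced when $m>k$, and some valid sequents need $2^{\Omega(n)}$ lines in our calculus. Neither bound relies on a complexity assumption.

Sections 2, 3 and 4 present the language, the calculus and the semantics. Soundness is proved in Section 5, completeness in Section 6, and the lower bounds in Section 7. Section 8 revisits a case study, Section 9 discusses earlier work, and Section 10 concludes. Four proofs are deferred to Appendix A.

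## 2 The Language of Time-Stamped Claim Logic

We recall the language of [7]. Fix disjoint non-empty sets $P$ of propositional symbols, $X_A$ of agent variables and $X_T$ of time variables.

**Definition 2.1.** A *claim about* $p\in P$ is either *positive*, $t\cdot p$, or *negative*, $-(t\cdot p)$, where $t\in X_T$. We identify $--\phi$ with $\phi$. For $t,s\in X_T$, $a,b\in X_A$ and a claim $\phi$, the *simple assertions* are
$$t\cong s,\qquad a\trianglelefteq_p b,\qquad \forall x.\,x\trianglelefteq_p a,\qquad \phi,\qquad a:\phi,\qquad a:\boxdot\phi .$$
The remaining *assertions* are the *conditionals* $a::(\phi_1,\dots,\phi_h/\phi)$, whose *premises* are the claims $\phi_1,\dots,\phi_h$. ■

We abbreviate $\forall x.\,x\trianglelefteq_p a$ by $\mathrm{top}_p(a)$. A *label* $\lambda$ is the empty string, or $a:$, or $a:\boxdot$. An assertion is *negative* if it has the form $\lambda\phi$ with $\phi$ a negative claim.

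**Example 2.2.** Source $a$ is the most trusted about the start $p$ of an intrusion, and dates it at $t$. Expert $b$ holds that the logs at time $s$ are relevant ($q$), whether or not the intrusion started then. This is expressed by
$$\Gamma_0=\{\mathrm{top}_p(a),\ \ a:t\cdot p,\ \ b::(s\cdot p\,/\,s\cdot q),\ \ b::(-(s\cdot p)\,/\,s\cdot q)\}.\qquad ■$$

## 3 The Cut-Free Calculus

A *sequent* $\Gamma\to\Delta$ is a pair of finite sets of assertions, its *antecedent* and its *succedent*. Most of our rules are generated from a list of sequents, following Negri and von Plato [4].

**Definition 3.1.** The *basic sequents* are listed below. Throughout, $\phi$ is a claim about $p$. In EC, $\phi$ has time variable $t$, and $\phi'$ results from replacing $t$ by $s$.

| Name | Basic sequent |
|---|---|
| ER | $\to t\cong t$ |
| ES | $t\cong s\to s\cong t$ |
| ET | $t\cong s,\ s\cong u\to t\cong u$ |
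| EC | $t\cong s,\ \lambda\phi\to\lambda\phi'$ |
| AR | $\to a\trianglelefteq_p a$ |
| AT | $a\trianglelefteq_p b,\ b\trianglelefteq_p c\to a\trianglelefteq_p c$ |
| AC | $a\trianglelefteq_p b,\ b\trianglelefteq_p a,\ a:\phi\to b:\phi$ |
| MA | $\mathrm{top}_p(a)\to b\trianglelefteq_p a$ |
| MU | $\mathrm{top}_p(a),\ a\trianglelefteq_p b\to\mathrm{top}_p(b)$ |
| MK | $\mathrm{top}_p(a),\ a:\phi\to\phi$ |
| SU | $a:\boxdot\phi,\ a\trianglelefteq_p b\to b:\boxdot\phi$ |
| KS | $\phi,\ a:\boxdot{-\phi}\to a:\boxdot\phi$ |
| KT | $t\cdot p,\ a:\boxdot(s\cdot p)\to a:\boxdot(t\cdot p)$ |
| NS | $a:\phi,\ a:-\phi\to$ |
| NK | $\phi,\ -\phi\to$ |
| NC | $a:\boxdot\phi,\ a:-\phi\to$ |
| CL | $a::(\phi_1,\dots,\phi_h/\phi),\ \phi_1,\dots,\phi_h\to a:\phi$ |
| MS | $\mathrm{top}_p(a)\to a:\boxdot\phi,\ a:-\phi$ |
| TS | $\lambda(t\cdot p)\to t\cong s,\ \lambda{-(s\cdot p)}$ |

For each basic sequent $\Pi\to\Sigma$, the *calculus* has a rule of the same name, with zero, one or two premises:
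$$\frac{\alpha,\Pi,\Gamma\to\Delta\quad\text{for each }\alpha\in\Sigma}{\Pi,\Gamma\to\Delta}.$$
Its only other rules are
$$\frac{}{\alpha,\Gamma\to\Delta,\alpha}\ \mathrm{Ax}\qquad
\frac{\Gamma\to\Delta}{\Gamma',\Gamma\to\Delta}\ \mathrm{W}\qquad
\frac{\phi_1,\dots,\phi_h,\Gamma\to\Delta,a:\phi}{\Gamma\to\Delta,a::(\phi_1,\dots,\phi_h/\phi)}\ \mathrm{CR}.\qquad ■$$

A *derivation* of a sequent is a finite list of sequents that starts with it, in which each line follows by a rule from later lines. Its *length* is the number of lines. We write $\Psi\vdash\alpha$ if $\Gamma\to\alpha$ has a derivation for some finite $\Gamma\subseteq\Psi$.

**Example 3.2.** With $\Gamma_0$ as in Example 2.2, let $\delta$ be $b:s\cdot q$. The following is a derivation.

| Line | Sequent | Rule |
|---|---|---|
| 1 | $\Gamma_0\to\delta$ | MK: 2 |
| 2 | $t\cdot p,\Gamma_0\to\delta$ | TS: 3, 6 |
| 3 | $t\cong s,\ t\cdot p,\Gamma_0\to\delta$ | EC: 4 |
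| 4 | $s\cdot p,\ t\cong s,\ t\cdot p,\Gamma_0\to\delta$ | CL: 5 |
| 5 | $\delta,\ s\cdot p,\ t\cong s,\ t\cdot p,\Gamma_0\to\delta$ | Ax |
| 6 | $-(s\cdot p),\ t\cdot p,\Gamma_0\to\delta$ | CL: 7 |
| 7 | $\delta,\ -(s\cdot p),\ t\cdot p,\Gamma_0\to\delta$ | Ax |

## 4 The Semantics of Time-Stamped Claim Logic

We use the semantics of [7], phrased directly in terms of agents. (The clause for $a:\boxdot\phi$ in [7] quantifies through an auxiliary variable, which is understood to differ from $a$.)

**Definition 4.1.** An *interpretation structure* $I$ consists of non-empty sets $D_A$ of agents and $D_T$ of time points, an equivalence relation $\cong^I$ on $D_T$, a preorder $\le_p$ on $D_A$ for each $p\in P$, and a map $V:P\times D_A\times D_T\to\{0,\frac12,1\}$ such that

- if $V(p,d,y)=1$ and $y\not\cong^I z$, then $V(p,d,z)=0$;
- if $y\cong^I z$, then $V(p,d,y)=V(p,d,z)$;
- if $d\le_p e\le_p d$, then $V(p,d,y)=V(p,e,y)$.

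An *assignment* $\rho$ maps $X_A$ to $D_A$ and $X_T$ to $D_T$. An agent $d$ *states* $t\cdot p$ if $V(p,d,\rho(t))=1$, and states $-(t\cdot p)$ if this value is $0$. For a claim $\phi$ about $p$, the agent $d$ is *unopposed on* $\phi$ if no $e\ge_p d$ states $-\phi$. It *upholds* $\phi$ if it states $\phi$ and is unopposed on $\phi$. Under $I$ and $\rho$:

- $t\cong s$ holds iff $\rho(t)\cong^I\rho(s)$;
- $a\trianglelefteq_p b$ holds iff $\rho(a)\le_p\rho(b)$;
- $\mathrm{top}_p(a)$ holds iff $d\le_p\rho(a)$ for all $d\in D_A$;
- $a:\phi$ holds iff $\rho(a)$ states $\phi$;
- $a:\boxdot\phi$ holds iff $\rho(a)$ is unopposed on $\phi$;
- $\phi$ holds iff some agent upholds $\phi$ and none upholds $-\phi$;
- $a::(\phi_1,\dots,\phi_h/\phi)$ holds iff some $\phi_i$ fails or $a:\phi$ holds. ■

**Definition 4.2.** A *countermodel* of $\Gamma\to\Delta$ is a pair $I,\rho$ under which all members of $\Gamma$ hold and all members of $\Delta$ fail. A sequent without countermodels is *valid*. We write $\Psi\vDash\alpha$ if $\alpha$ holds whenever all members of $\Psi$ do. ■

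## 5 Soundness

Soundness reduces to the following fact, which is proved in Appendix A.

**Proposition 5.1.** *Every basic sequent is valid.*

**Proposition 5.2.** *Every derivable sequent is valid. Hence $\Psi\vdash\alpha$ implies $\Psi\vDash\alpha$.*

**Proof.** A countermodel of the conclusion of a rule is a countermodel of one of its premises. This is immediate for Ax, W and CR, and follows from Proposition 5.1 for the other rules. The result follows by induction on derivations. QED

## 6 Completeness

In this section we construct, for any sequent, either a short derivation or a small countermodel. Fix a sequent $\Gamma\to\Delta$. Its *size* $n$ is the number of occurrences of variables and propositional symbols in it.

Let $A$, $T$ and $Q$ be its sets of agent variables, time variables and propositional symbols. If no time variable occurs, we put an arbitrary one in $T$. Let $N$ be the set of negative claims that are premises of conditionals in $\Gamma$. We set
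$$m=|A|,\qquad k=|T|,\qquad j=|N|.$$
The Bell number $B_k$ counts the equivalence relations on $T$. The set $U$ of simple assertions over $A,T,Q$ has $O(n^3)$ elements.

Applying CR backwards removes a conditional from $\Delta$. This preserves $A,T,Q,N$ and the countermodels, and does not increase the size. At the cost of at most $n$ lines, we may therefore assume that $\Delta\subseteq U$.

**Definition 6.1.** Let $H$ consist of the following sequents, which we call *clauses*:

1. the basic sequents other than MS and TS whose assertions all lie in $U\cup\Gamma$;
2. $\mathrm{top}_p(a)\to a:-\phi$, for each $a:\boxdot\phi\in\Delta$ with $\phi$ about $p$;
3. $\delta\to$, for each $\delta\in\Delta$.

For $t,s\in T$, let $H_{t,s}$ consist of the clauses $\lambda(t\cdot p)\to\lambda{-(s\cdot p)}$ over $U$.

A set $S$ is *closed* under $\Pi\to\alpha$ if $\Pi\subseteq S$ implies $\alpha\in S$. Clauses with empty succedent impose no closure condition. Instead, $S$ is *consistent* if $\Pi\not\subseteq S$ for every clause $\Pi\to$ of $H$. For $R\subseteq T^2$, let $\mathrm{Cl}_R(\Theta)$ be the least superset of $\Theta$ closed under $H$ and under $H_{t,s}$ for all $(t,s)\in R$.

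A set $S$ with $\Gamma\subseteq S\subseteq U\cup\Gamma$ is *saturated* if it is consistent, closed under $H$, and closed under $H_{t,s}$ whenever $t\cong s\notin S$. ■

There are polynomially many clauses, so closures can be computed in polynomial time. The next result explains why fresh variables are unnecessary: two additional agents for each time stamp supply all the witnesses. Its proof is in Appendix A.

**Proposition 6.2.** *From a saturated set one can construct, in polynomial time, a countermodel of $\Gamma\to\Delta$ with at most $m+2k$ agents and $k$ time points.*

In the other direction, the computation of a closure can be read as a piece of a derivation.

**Proposition 6.3.** *Let $\Gamma\subseteq\Theta\subseteq U\cup\Gamma$, $R\subseteq T^2$ and $Z\subseteq U$. Suppose that $\mathrm{Cl}_R(\Theta)$ is inconsistent or meets $Z$. Then $\Theta\to\Delta$ follows in at most $2|U|+1$ lines from the sequents*
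$$t\cong s,\Theta\to\Delta\quad((t,s)\in R)\qquad\text{and}\qquad\nu,\Theta\to\Delta\quad(\nu\in Z).$$

**Proof.** Generate the closure one assertion at a time, as $\Theta=\Theta_0\subset\dots\subset\Theta_h$ with $h\le|U|$. If $\Theta_h$ is inconsistent, then $\Theta_h\to\Delta$ follows by NS, NK, NC or Ax. If it meets $Z$, then $\Theta_h\to\Delta$ follows by W from a given sequent.

We obtain $\Theta_i\to\Delta$ from $\Theta_{i+1}\to\Delta$ according to the clause used in that step. For a basic sequent, apply its rule. For a clause of the second kind, apply MS, whose other premise is an instance of Ax. For a clause of $H_{t,s}$, apply TS, whose other premise follows by W from $t\cong s,\Theta\to\Delta$. Each step costs at most two lines. QED

We identify a relation $E\subseteq T^2$ with the set of assertions $\{t\cong s:(t,s)\in E\}$. Let $E_0$ be the equivalence relation generated by the $\cong$-assertions of $\Gamma$. An equivalence relation on $T$ is *admissible* if it includes $E_0$. We use two observations.

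- The only clauses that produce $\cong$-assertions are ER, ES and ET. So, for admissible $E$ and $J\subseteq N$, the $\cong$-assertions of $\mathrm{Cl}_R(\Gamma\cup E\cup J)$ are exactly those of $E$.
- If $E'$ is the equivalence relation generated by the $\cong$-assertions of $\Theta$, then $\Theta\to\Delta$ follows from $E',\Theta\to\Delta$ in at most $k^2$ lines, by the same three rules.

Our first bound comes from examining every admissible relation.

**Proposition 6.4.** *In time $B_k\,n^{O(1)}$ one can find either a saturated set or a derivation of $\Gamma\to\Delta$ of length $O(B_kn^4)$.*

**Proof.** Compute $\mathrm{Cl}_{T^2\setminus E}(\Gamma\cup E)$ for each admissible $E$. If one of these sets is consistent, it is saturated.

Otherwise, we derive all the sequents $E,\Gamma\to\Delta$, in order of increasing number of classes of $E$. For $(t,s)\notin E$, the equivalence relation generated by $E$ and $(t,s)$ has already been treated. So $t\cong s,E,\Gamma\to\Delta$ costs at most $k^2$ further lines. Proposition 6.3, with $Z=\emptyset$, then gives $E,\Gamma\to\Delta$. Each $E$ thus costs at most $k^4+2|U|+1$ lines. Finally, $\Gamma\to\Delta$ follows from $E_0,\Gamma\to\Delta$ in at most $k^2$ lines. QED

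The second bound rests on the fact that, once the true negative premises are fixed, inequivalences between time stamps can be tested one at a time. The proof is in Appendix A.

**Proposition 6.5.** *Let $E$ be admissible and $J\subseteq N$. For each $R\subseteq T^2\setminus E$ with $|R|\le1$, let $S_R=\mathrm{Cl}_R(\Gamma\cup E\cup J)$. If every $S_R$ is consistent and disjoint from $N\setminus J$, then $\bigcup_R S_R$ is saturated.*

**Proposition 6.6.** *In time $2^j n^{O(1)}$ one can find either a saturated set or a derivation of $\Gamma\to\Delta$ of length $O(2^jn^4)$.*

**Proof.** We try to derive $J,\Gamma\to\Delta$ for all $J\subseteq N$, in order of decreasing size. Fix $J$ and put $Z=N\setminus J$. For every $\nu\in Z$ and every $E$, the sequent $\nu,E,J,\Gamma\to\Delta$ follows by W from one that is already derived.

Starting with $i=0$, compute the sets $S_R$ of Proposition 6.5 for $E=E_i$. If they are all consistent and disjoint from $Z$, return their union, which is saturated. Otherwise choose $R$ such that $S_R$ is inconsistent or meets $Z$.

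- If $R=\emptyset$, Proposition 6.3 derives $E_i,J,\Gamma\to\Delta$, and the iteration stops.
- If $R=\{(t,s)\}$, let $E_{i+1}$ be the equivalence relation generated by $E_i$ and $(t,s)$. By Proposition 6.3, $E_i,J,\Gamma\to\Delta$ follows from $E_{i+1},J,\Gamma\to\Delta$ in $O(n^3)$ lines. Continue with $E_{i+1}$.

The number of classes decreases at each repetition, so there are at most $k$ rounds. Hence $J,\Gamma\to\Delta$ costs $O(n^4)$ lines and polynomial time. The case $J=\emptyset$ is the required sequent. QED

We can now prove the main result.

**Theorem 6.7.** *Consider any sequent, with parameters $n,m,k,j$ as above, and let $\mu=\min\{B_k,2^j\}$. Exactly one of the following holds.*

1. *The sequent has a derivation of length $O(\mu n^4)$ that contains only its own conditionals and simple assertions over $A,T,Q$.*
2. *The sequent has a countermodel with at most $m+2k$ agents and $k$ time points.*

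*The derivation or the countermodel can be computed in time $\mu\,n^{O(1)}$.*

**Proof.** Remove the conditionals from the succedent. Apply Proposition 6.4 if $B_k\le2^j$, and Proposition 6.6 otherwise. The derivations built there use only assertions of $U\cup\Gamma$. If a saturated set is returned, apply Proposition 6.2. The alternatives exclude each other by Proposition 5.2. QED

Completeness extends to arbitrary sets of hypotheses.

**Proposition 6.8.** *For every set $\Psi$ of assertions, finite or not, $\Psi\vDash\alpha$ iff $\Psi\vdash\alpha$. Moreover, the cut rule, from $\beta,\Gamma\to\Delta$ and $\Gamma\to\Delta,\beta$ to $\Gamma\to\Delta$, is admissible for every assertion $\beta$.*

**Proof.** Treat the variables as constants, and represent $V(p,\cdot,\cdot)$ by two disjoint relations, for the values $0$ and $1$. The conditions on structures and the assertions then become two-sorted first-order sentences. By first-order compactness, $\Psi\vDash\alpha$ implies that $\Gamma\to\alpha$ is valid for some finite $\Gamma\subseteq\Psi$. Theorem 6.7 gives $\Psi\vdash\alpha$. The converse is Proposition 5.2. Cut is admissible because it preserves validity. QED

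## 7 Lower Bounds and Complexity

In this section $P$, $X_A$ and $X_T$ are countably infinite. We start with the number of agents.

**Proposition 7.1.** *For all $m>k\ge1$, some non-valid sequent with $m$ agent variables and $k$ time variables has no countermodel with fewer than $m+2k$ agents.*

**Proof.** Use variables $a_0,\dots,a_{m-1}$ and $t_1,\dots,t_k$, and one symbol $p$. For $1\le i,l\le k$, the antecedent contains $a_i:\boxdot{-(t_l\cdot p)}$, and also $a_i:\boxdot(t_l\cdot p)$ if $l\ne i$. The succedent contains

- all $t_i\cong t_l$ and all $a_i\trianglelefteq_p a_l$ with $i\neq l$;
- all $a_i:\phi$ over this vocabulary;
- $a_0:\boxdot{-(t_i\cdot p)}$ and $a_i:\boxdot(t_i\cdot p)$, for $1\le i\le k$.

In a countermodel, the $m$ named agents are distinct and state none of the claims. For each $1\le i\le k$, some $e_i\ge_p\rho(a_0)$ states $t_i\cdot p$, and some $f_i\ge_p\rho(a_i)$ states $-(t_i\cdot p)$. The $e_i$ are distinct because the times are inequivalent. By the antecedent, $f_i$ states no other claim over the vocabulary. Hence these $m+2k$ agents are all distinct.

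A countermodel exists. Take $k$ inequivalent times and exactly these agents, with only the opinions just required, together with $-(t_l\cdot p)$ for $e_i$ when $l\ne i$. Let the only comparisons between distinct agents be $\rho(a_0)\le_p e_i$ and $\rho(a_i)\le_p f_i$. QED

Next we encode propositional formulas. Let $F$ be a 3-CNF formula in $x_1,\dots,x_r$. Put $x_i^*=s_i\cdot p_i$ and $(\neg x_i)^*=-(s_i\cdot p_i)$. Let $\sigma_F$ be the sequent
$$\{t_i\cdot p_i\}_{i\le r},\ \ \{a::(-\ell_1^*,-\ell_2^*,-\ell_3^*\,/\,t_1\cdot p_1)\}_{\ell_1\vee\ell_2\vee\ell_3\in F}\ \to\ a:t_1\cdot p_1 .$$

For each $\tau\in\{0,1\}^r$ we define a structure with an assignment, together denoted $M_\tau$. Its time points are the pairs in $\{1,\dots,r\}\times\{0,1\}$ and its agents are $d$ and $e$. All its relations are the identity. We set $V(p_i,e,y)=1$ if $y=(i,1)$ and $V(p_i,e,y)=0$ otherwise. All other values are $\frac12$. Every agent variable denotes $d$. The variable $t_i$ denotes $(i,1)$, the variable $s_i$ denotes $(i,\tau_i)$, and all other time variables denote $(1,1)$.

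In $M_\tau$, every $t_i\cdot p_i$ holds, $a:t_1\cdot p_1$ fails, and $\ell^*$ holds iff $\tau$ satisfies $\ell$.

**Proposition 7.2.** *Validity of sequents is coNP-complete. It is P-complete under any fixed bound $k\le k_0$ with $k_0\ge1$, and under any fixed bound $j\le j_0$ with $j_0\ge0$.*

**Proof.** The upper bounds follow from Theorem 6.7, since a countermodel can be checked in polynomial time.

If $\tau$ satisfies $F$, then $M_\tau$ is a countermodel of $\sigma_F$. Conversely, in a countermodel of $\sigma_F$ exactly one of $s_i\cdot p_i$ and $-(s_i\cdot p_i)$ holds, by the validity of TS, EC and NK. This defines a truth assignment. It satisfies $F$, because each conditional must have a failing premise. So $\sigma_F$ is valid iff $F$ is unsatisfiable.

Deciding whether an atom $q$ lies in the least model of a set of propositional definite Horn clauses is P-complete [2]. Translate a fact $p$ into $a:t\cdot p$, and a rule $p_1\wedge\dots\wedge p_h\Rightarrow p$ into $a::(t\cdot p_1,\dots,t\cdot p_h/t\cdot p)$. Add $\mathrm{top}_p(a)$ for every atom $p$. If $q$ is in the least model, these assertions entail $t\cdot q$, by CL and MK. If it is not, take one agent and one time point, with value $1$ on the least model and $\frac12$ elsewhere. This is a countermodel. The reduction has $k=1$ and $j=0$. QED

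Finally, we bound the length of derivations from below. We use the following case of a theorem of Chvátal and Szemerédi [1]. There is $\varepsilon>0$ such that, for all large $r$, some unsatisfiable 3-CNF formula with $r$ variables and at most $6r$ clauses has no resolution refutation with fewer than $(1+\varepsilon)^r$ clauses.

**Proposition 7.3.** *The maximum, over valid sequents of size at most $n$, of the length of a shortest derivation is $2^{\Theta(n)}$. This remains true if cuts on simple assertions are allowed.*

**Proof.** The upper bound follows from Theorem 6.7, as $j\le n$. For the lower bound take $F$ as above, so that $\sigma_F$ is valid and has size $O(r)$. It suffices to turn a derivation of $\sigma_F$ of length $L$ into a resolution refutation of $F$ with at most $L$ clauses.

Discard the lines that do not contribute to $\sigma_F$. By inspection of the rules, every remaining conditional occurs in an antecedent and belongs to $\sigma_F$.

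As a function of $\tau$, the truth value of a simple assertion in $M_\tau$ is a constant or a literal. Indeed, only $s_i\cong t$, $t\cong s_i$ (for $t$ denoting $(i,1)$), $s_i\cdot p_i$ and $-(s_i\cdot p_i)$ can vary, and they depend only on $\tau_i$. For a line $\Gamma'\to\Delta'$, let $X$ be the set of $\tau$ such that, in $M_\tau$, all simple members of $\Gamma'$ hold and all members of $\Delta'$ fail. Then $X$ is empty, or is the set of assignments that falsify some propositional clause $D$.

Working from the last line to the first, we derive a subclause of $D$ whenever $X\ne\emptyset$, spending at most one clause per line.

If the line follows by CL, its antecedent contains $-\ell_1^*,-\ell_2^*,-\ell_3^*$ for some clause $\ell_1\vee\ell_2\vee\ell_3$ of $F$. So $D$ includes that clause.

For any other rule, $X$ is covered by the sets associated with its at most two premises. So $D$ is implied by at most two clauses already derived. Set all literals of $D$ to false. Then either one of those clauses becomes empty, or they become complementary unit clauses. Hence $D$ includes one of them or a resolvent of them.

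For the first line, $X=\{0,1\}^r$, so we obtain the empty clause. QED

## 8 The Cyber-Attack Case Study Revisited

We illustrate both outcomes of Theorem 6.7 on a fragment of [7, Section 7]. Let $p_1$ say that a certain malware was used, $p_2$ that it resembles an older one, $p_3$ that a certain group uses the older one, and $q$ that this group is a possible culprit. Let $\Gamma$ consist of
$$a_2:t\cdot p_1,\quad a_3:t\cdot p_2,\quad a_3:t\cdot p_3,\quad \mathrm{top}_{p_1}(a_2),\quad \mathrm{top}_{p_2}(a_3),\quad \mathrm{top}_{p_3}(a_3),$$
$$a_1::(t\cdot p_1,t\cdot p_2,t\cdot p_3\,/\,t\cdot q),\qquad a_4\trianglelefteq_q a_1 .$$
Since $k=1$, a single closure settles each query over this vocabulary. The sequent $\Gamma\to a_1:t\cdot q$ has a derivation of five lines, using MK three times, then CL and Ax.

In contrast, $\Gamma\to t\cdot q$ is not valid. The closure of $\Gamma$ contains no negative assertion and no assertion $\mathrm{top}_q(a_i)$. So it omits $t\cdot q$ and is saturated. In the resulting countermodel, an unnamed source ranked above $a_1$ denies $t\cdot q$. If the analyst adds $\mathrm{top}_q(a_1)$, then $t\cdot q$ follows by one more use of MK.

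## 9 Related Work

The closest work is [7], whose Propositions 6.8 and 6.9 state completeness for sequents and for finite sets of hypotheses. Our comparison refers to the arXiv version. Theorem 6.7 removes cut and fresh variables, and adds bounds on derivations, countermodels and running time. The general plan of extracting a model from a saturated set is the Hintikka method also used there.

Two details of that calculus need attention. Its rule AC is sound only if the claim concerns the symbol that indexes the trust relation, as in our version. Also, its sequents are pairs of multisets, and its rule KL discards the principal formula. This has the following consequence, proved in Appendix A.

**Proposition 9.1.** *Over $P=\{p\}$, the valid sequent $t\cdot p\to t\cdot p$ is not derivable in the multiset calculus of [7, Definition 3.1].*

This obstruction disappears if KL retains its principal formula. Our results do not depend on the completeness proof of [7].

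The earlier *Evidence Logic* [3] filters forensic evidence by a rewriting procedure, for which, according to [7], no completeness proof was given. The later *Event-Based Time-Stamped Claim Logic* [6] allows claims to change through events, and comes with a complete Hilbert calculus and a tableau-like decision procedure. We have not been able to consult its full text or the journal version of [7], and we claim no priority for decidability alone. We know of no earlier cut-free calculus or complexity classification for the present logic, nor of earlier versions of the bounds proved here.

Several of our tools are standard. Turning axioms into rules is due to Negri and von Plato [4]. Enumerating equivalence relations, and testing disequalities one at a time in the convex case, are ideas from the Nelson–Oppen method [5]. The set $N$ acts as a backdoor in the sense of Williams, Gomes and Selman [8]. What is specific to this paper is the list of basic sequents, together with Propositions 6.2 and 6.5, which make these tools applicable.

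## 10 Concluding Remarks and Future Work

We have given a cut-free and strongly complete calculus for Time-Stamped Claim Logic, with explicit bounds on derivations and countermodels. Long derivations are needed only when there are both many time stamps and many negative premises. Proposition 7.3 determines the worst-case length only up to a constant factor in the exponent, and we do not know whether $B_k$ can be replaced by $2^{O(k)}$. It would also be interesting to obtain similar bounds for the event-based logic.

## A Deferred Proofs of Sections 5, 6 and 9

**Proposition 5.1 (restated).** *Every basic sequent is valid.*

**Proof.** EC is valid because replacing a time by an equivalent one does not change which agents state a claim or its opposite. We treat five further cases. The others are immediate from Definition 4.1.

(MK, MS) Suppose that $\mathrm{top}_p(a)$ holds. Every agent above $\rho(a)$ is also below it, and so states the same claims about $p$. Thus $\rho(a)$ is unopposed on $\phi$ iff it does not state $-\phi$. This gives MS. If $\rho(a)$ states $\phi$, it therefore upholds $\phi$. No agent upholds $-\phi$, since all are below $\rho(a)$. This gives MK.

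(KS) Suppose that $\rho(a)$ is unopposed on $-\phi$. Then so is every agent above it. If such an agent stated $-\phi$, it would uphold $-\phi$, and $\phi$ would fail.

(TS) Suppose that $t\cong s$ fails. An agent stating $t\cdot p$ states $-(s\cdot p)$, and an agent stating $s\cdot p$ states $-(t\cdot p)$. By the latter fact, an agent unopposed on $t\cdot p$ is unopposed on $-(s\cdot p)$. This settles the labels $a:$ and $a:\boxdot$. It also shows that whoever upholds $t\cdot p$ upholds $-(s\cdot p)$. By symmetry, whoever upholds $s\cdot p$ upholds $-(t\cdot p)$. This settles the empty label.

(KT) If $s\cong t$ holds, use EC. Otherwise TS gives $a:\boxdot{-(t\cdot p)}$, and KS gives $a:\boxdot(t\cdot p)$. QED

**Proposition 6.2 (restated).** *From a saturated set $S$ one can construct, in polynomial time, a countermodel of $\Gamma\to\Delta$ with at most $m+2k$ agents and $k$ time points.*

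**Proof.** Take $D_T=T$, with $t\cong^I s$ iff $t\cong s\in S$. This is an equivalence relation by ER, ES and ET. We identify claims that differ only by equivalent times. By EC, this does not affect whether $\lambda\phi\in S$.

The agents are the members of $A$, called *named*, and two *witnesses* $w_C^+,w_C^-$ for each time class $C$. The assignment is the identity on $A\cup T$ and arbitrary elsewhere. For symbols outside $Q$, take the identity preorder and the constant value $\frac12$. Now fix $p\in Q$. All claims below are about $p$.

*The valuation.* For $a\in A$, let $V(p,a,t)$ be $1$ if $a:t\cdot p\in S$, be $0$ if $a:-(t\cdot p)\in S$, and be $\frac12$ otherwise. This is well defined by NS. Give $w_C^+$ the value $1$ on $C$ and $0$ elsewhere. Give $w_C^-$ the value $0$ on $C$ and $\frac12$ elsewhere. The first two conditions on $V$ hold by construction, by EC and by closure under the sets $H_{t,s}$.

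For $t\in C$, write $w_{t\cdot p}=w_C^+$ and $w_{-(t\cdot p)}=w_C^-$, so that $w_\phi$ states $\phi$. Say that $\phi$ and $\psi$ *clash* if $\psi=-\phi$, or if both are positive and have inequivalent times. This relation is symmetric and irreflexive, and $w_\psi$ states $-\phi$ iff $\psi$ clashes with $\phi$. Saturation gives
$$\text{if $\phi$ and $\psi$ clash and }\lambda\phi\in S,\text{ then }\lambda{-\psi}\in S.\tag{1}$$
In particular, by NK, no two claims in $S$ clash.

*The preorder.* Call $a\in A$ a *top* if $\mathrm{top}_p(a)\in S$. For $a,b\in A$, define

- $a\le b$ iff $a\trianglelefteq_p b\in S$;
- $w_\phi\le a$ iff $a$ is a top;
- $a\le w_\phi$ iff $a$ is not a top and $a:\boxdot{-\phi}\notin S$;
- $w_\psi\le w_\phi$ iff $\psi=\phi$, or $\phi\in S$ and $\psi$ clashes with $\phi$.

Since no two claims in $S$ clash,
$$\text{if }\phi\in S,\text{ then the only witness above }w_\phi\text{ is }w_\phi.\tag{2}$$

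The relation is reflexive by AR. By MA and MU, every agent is below every top, and only tops lie above a top. To prove transitivity, let $x\le y\le z$. We may assume that $z$ is not a top, so that neither $x$ nor $y$ is. No named agent can then follow a witness in the chain, which leaves four cases.

- If all three agents are named, use AT.
- If $a\le b\le w_\phi$, then $a:\boxdot{-\phi}\notin S$ by SU. So $a\le w_\phi$.
- Let $a\le w_\psi\le w_\phi$, where we may assume $\psi\ne\phi$. Then $\phi\in S$ and $\psi$ clashes with $\phi$. If $a:\boxdot{-\phi}\in S$, then $a:\boxdot\phi\in S$ by KS, and $a:\boxdot{-\psi}\in S$ by (1). This contradicts $a\le w_\psi$. So $a\le w_\phi$.
- If all three agents are witnesses, then $x=y$ or $y=z$ by (2).

By (2), distinct witnesses are never equivalent under $\le$. By definition, a witness is never equivalent to a named agent. So the third condition on $V$ follows from AC. Taking $\le$ as $\le_p$ for each $p\in Q$, we obtain an interpretation structure.

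*Truth of the assertions.* An assertion $t\cong s$, $a\trianglelefteq_p b$ or $a:\phi$ of $U$ holds iff it lies in $S$, by construction. The same is true of $\mathrm{top}_p(a)$, because witnesses exist and lie below no named agent other than a top.

Let $a:\boxdot\phi\in S$. No named $b\ge a$ states $-\phi$, by SU and NC. If $w_\psi$ states $-\phi$, then $a:\boxdot{-\psi}\in S$ by (1), so $a\not\le w_\psi$. Hence $a:\boxdot\phi$ holds.

Let $a:\boxdot\phi\in\Delta$. By consistency it is not in $S$. If $a$ is a top, then $a:-\phi\in S$ by the second kind of clause in $H$. Otherwise $a\le w_{-\phi}$. In both cases $a:\boxdot\phi$ fails.

Let $\phi\in S$. No top states $-\phi$, by MK and NK. Together with (2), this shows that $w_\phi$ upholds $\phi$. Now suppose that an agent states $-\phi$. If it is a witness $w_\psi$, then $\psi$ clashes with $\phi$, so $w_\psi\le w_\phi$. If it is a named agent $a$, then $a$ is not a top, and $a:\boxdot{-\phi}\notin S$ by KS and NC. So $a\le w_\phi$. Thus no agent upholds $-\phi$, and $\phi$ holds.

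Let $\phi\notin S$. No top states $\phi$, by MK, and $w_{-\phi}$ does not state $\phi$. If another witness $w_\psi$ were above $w_{-\phi}$, then $\psi$ would lie in $S$ and clash with $-\phi$. By (1) we would have $\phi\in S$. Hence $w_{-\phi}$ upholds $-\phi$, and $\phi$ fails.

These facts hold for every $p\in Q$. If all premises of a conditional $a::(\phi_1,\dots,\phi_h/\phi)$ in $\Gamma$ hold, they therefore lie in $S$. Then $a:\phi\in S$ by CL, and so $a:\phi$ holds. Since $\Gamma\subseteq S$ and $S\cap\Delta=\emptyset$, we have a countermodel. QED

**Proposition 6.5 (restated).** *Let $E$ be admissible and $J\subseteq N$. For each $R\subseteq T^2\setminus E$ with $|R|\le1$, let $S_R=\mathrm{Cl}_R(\Gamma\cup E\cup J)$. If every $S_R$ is consistent and disjoint from $N\setminus J$, then $S=\bigcup_R S_R$ is saturated.*

**Proof.** Note that $S_\emptyset\subseteq S_R$ and $S\cap N\subseteq J\subseteq S_\emptyset$. We first show that every $\alpha\in S_R\setminus S_\emptyset$ has two properties:

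- (i) $\alpha$ is negative;
- (ii) if $\alpha$ is $a:\boxdot{-(u\cdot p)}$, then $a:\boxdot(v\cdot p)\in S_\emptyset$ for some $v\in T$.

We use induction on the generation of $S_R$. Let $\alpha\notin S_\emptyset$ be produced by the clause $\Pi\to\alpha$. By the induction hypothesis, the members of $\Pi$ that are not negative lie in $S_\emptyset$. If the clause belongs to $H_{t,s}$, then (i) is clear and (ii) holds with $v=t$.

Otherwise the clause belongs to $H$. As $S_\emptyset$ is closed under $H$, some $\beta\in\Pi$ lies outside $S_\emptyset$, and $\beta$ is negative. The clause is not CL, because $S\cap N\subseteq S_\emptyset$. The remaining possibilities are as follows.

- For AC and MK, $\alpha$ is negative and (ii) is vacuous.
- For EC, $\alpha$ is negative and inherits (ii) from $\beta$, with the same $v$.
- For SU, $\beta$ is $a:\boxdot{-(u\cdot p)}$ and $\alpha$ is $b:\boxdot{-(u\cdot p)}$, with $a\trianglelefteq_p b\in S_\emptyset$. By (ii) for $\beta$ and closure under SU, some $b:\boxdot(v\cdot p)$ lies in $S_\emptyset$.
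- For KS with $\phi=-(u\cdot p)$, $\alpha$ is $a:\boxdot{-(u\cdot p)}$. The member $a:\boxdot(u\cdot p)$ of $\Pi$ lies in $S_\emptyset$, which gives (ii).
- For KS with $\phi=u\cdot p$, we have $u\cdot p\in S_\emptyset$, and $\beta$ is $a:\boxdot{-(u\cdot p)}$. By (ii) for $\beta$ and closure under KT, $\alpha\in S_\emptyset$. So this case does not occur.

This proves (i) and (ii).

Now let $\Pi\subseteq S$ be the antecedent of a clause of $H$. If the clause is CL, then $\Pi\subseteq S_\emptyset$, by (i) and $S\cap N\subseteq S_\emptyset$. By inspection, every other clause has at most one negative assertion in its antecedent. So, by (i), $\Pi$ is contained in a single $S_R$ in all cases. It follows that $S$ is consistent and closed under $H$.

Finally, the $\cong$-assertions of $S$ are those of $E$. Let $(t,s)\notin E$ and $\lambda(t\cdot p)\in S$. Then $\lambda(t\cdot p)\in S_\emptyset$ by (i), and so $\lambda{-(s\cdot p)}\in S_{\{(t,s)\}}$. Hence $S$ is closed under $H_{t,s}$. QED

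**Proposition 9.1 (restated).** *Over $P=\{p\}$, the sequent $t\cdot p\to t\cdot p$ is not derivable in the multiset calculus of [7, Definition 3.1].*

**Proof.** In this proof, rule names refer to [7]. Over a single symbol the restriction on AC is vacuous, and every derivable sequent is valid [7, Proposition 5.3].

Call a sequent *special* if its antecedent consists of one occurrence of $t\cdot p$ together with assertions $u\cong v$ and $a\trianglelefteq_p a'$, and its succedent consists of claims and assertions $a:\psi$. Suppose that some special sequent is derivable, and choose one with a shortest derivation.

Only Cut, NK, SKR, SKL and KL can have a special conclusion. The first four would have a special premise with a shorter derivation:

- for Cut, take the premise with the cut formula on the right if it is some $a:\psi$, and on the left otherwise;
- for NK, the premise adds a claim on the right;
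- for SKR and SKL, one premise just adds some $a:\psi$ on the right.

So the rule is KL. Its premise replaces $t\cdot p$ in the antecedent by $b:t\cdot p$ and $b:\boxdot(t\cdot p)$, with $b$ fresh. Take one time point and three pairwise incomparable agents, with values $1$, $0$ and $\frac12$. Assign $b$ to the first and all other agent variables to the third. The antecedent of the premise holds. Every claim fails, because its opposite is upheld. Every $a:\psi$ in the succedent fails too. So the premise is not valid, contradicting soundness.

Hence no special sequent is derivable, and $t\cdot p\to t\cdot p$ is special. QED
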